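# The computational complexity of generating revealed preference consistent datasets

Claude

*Autonomous unpublished manuscript*

#### Abstract

Fix any number of goods from three onwards. We show that, unless NP = RP, no polynomial time algorithm samples approximately uniformly from the GARP consistent datasets on given budgets. With $T$ observations and any fixed $\varepsilon>0$, it is NP-hard to approximate the probability that random choices pass GARP within a factor $\exp(T^{1-\varepsilon})$. It is also NP-hard to decide whether almost all or almost none of the WARP consistent datasets satisfy GARP. With four or more goods, these worst-case results hold at every fixed rational efficiency level in $(0,1)$. For two goods and $N$ distinct budgets, we approximate the probability of passing GARP in polynomial time within a factor $(3+3T\log N/N)^N$.

**Keywords:** Revealed preference, Bronars power, Selten area, random generation, computational complexity

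**JEL codes:** C63, D11

## 1 Motivation

A finite set of consumer choices can be rationalised by a locally nonsatiated utility function exactly when it satisfies the Generalized Axiom of Revealed Preference, GARP (Afriat, 1967; Varian, 1982). Checking one dataset is easy. To judge what a pass means, however, one needs to know about all the datasets that would have passed on the same budgets. Their relative volume is the *area* of the test (Selten, 1991; Beatty and Crawford, 2011). One minus the area is its Bronars (1987) power.

Demuynck (2020) constructed a Markov chain that converges to the uniform distribution on these datasets. He proposed three uses for it: simulating rational consumers, estimating areas that are too small for direct simulation, and comparing nested tests. The convergence is geometric for each fixed list of budgets, but the guarantee deteriorates faster than exponentially in the number of observations $T$. This leaves open whether any method can carry out the three tasks efficiently.

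We show that all three are intractable, already with three goods. First, unless NP = RP, every polynomial time sampler is at nearly maximal distance from the uniform distribution on some budgets. This covers any Markov chain, tempering scheme or sequential method that runs in polynomial time.

Second, it is NP-hard to approximate the area even within a factor $\exp(T^{1-\varepsilon})$.

Third, it is NP-hard to decide whether the share of WARP consistent datasets that satisfy GARP is extremely close to zero or extremely close to one. Bronars power can always be estimated to a few decimals by simulation. The corresponding power of transitivity, given the weak axiom, cannot in general be estimated even roughly. Three-good budgets are used in experiments to separate these two axioms (Dembo, Kariv, Polisson, and Quah, 2026).

Allowing for optimization error does not remove the difficulty: with four or more goods, the three results hold at every fixed rational efficiency level. All of these are worst-case statements, and they do not say that simulation fails on the budgets of a particular study. We also give an approximation algorithm for two goods.

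Earlier work on these tasks provides algorithms and bounds. Heufer (2013) and Aguiar and Kashaev (2026) generate consistent data one observation at a time, without a guarantee of uniformity. Crawford and Tian (2026) give conditions under which the area tends to one as the number of goods grows, and note that it is difficult to calculate. We know of no earlier complexity result for the area or for uniform sampling.

The closest work concerns goodness-of-fit indices of a given dataset (Smeulders, Spieksma, Cherchye, and De Rock, 2014). In particular, Boodaghians and Vetta (2015) prove that the Houtman–Maks index is easy to compute for two goods and NP-hard for three. From them we take the idea of drawing a planar formula with caps that budget planes cut from a convex surface. Their reduction is free to place the chosen bundles. In our problem only the budgets can be set, and every bundle is uniform over its whole budget. The main work is to make conditioning on consistency confine the bundles and enforce the formula. Using repetition to pass from optimization to sampling is a standard device (Jerrum, Valiant, and Vazirani, 1986), and our orientation gadgets are in the spirit of Hearn and Demaine (2005).

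Section 2 sets out the notation. Section 3 states the results for GARP. Section 4 treats WARP and efficiency levels, and Section 5 treats two goods. The proofs are in the Appendix.

## 2 Setting

There are $k+1$ goods, numbered $0,\ldots,k$. A *design* is a list of price vectors $(p_t)_{t\le T}$ in $\mathbb R^{k+1}_{++}$, with income normalized to one. A *dataset* consists of bundles $q_t\ge 0$ with $p_t\cdot q_t=1$. We identify it with its list of budget shares $\mathbf s\in(\Delta^k)^T$, where $\Delta^k$ is the unit simplex.

Write $t\,R\,v$ if $p_t\cdot q_v\le 1$, and $t\,P\,v$ if the inequality is strict. A dataset satisfies GARP if there is no sequence
$$t_1\,R\,t_2\,R\cdots R\,t_r\,P\,t_1 .$$
Let $\Omega_{\rm GARP}$ be the set of datasets that satisfy GARP, and let $\mu$ be the uniform probability measure on $(\Delta^k)^T$. The area is $\mu(\Omega_{\rm GARP})$. The distribution to be sampled is $\nu=\mu(\,\cdot\mid\Omega_{\rm GARP})$.

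We allow a budget to be observed more than once. We write $N$ for the number of distinct budgets and $m_i$ for the number of observations on budget $i$.

Algorithms receive the full list of $T$ rational price vectors, and $k$ is fixed. A task is called *NP-hard* if a subroutine for it would let us decide satisfiability in polynomial time. The standard conjecture NP $\neq$ RP says that satisfiability has no randomized polynomial time algorithm. Logarithms are natural.

## 3 Sampling and computing the area

A machine with finite precision cannot reproduce a continuous distribution. We therefore ask less of a sampler: it only has to produce the revealed preference relation $R$ of a random dataset.

**Theorem 1.** *Fix $k\ge2$ and $c>0$. Suppose that a randomized polynomial time algorithm outputs, for every design with $T$ sufficiently large, a relation whose law is within total variation distance $1-T^{-c}$ of the law of $R$ under $\nu$. Then* NP = RP.

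**Theorem 2.** *Fix $k\ge 2$ and $0<\varepsilon<1$. It is NP-hard to approximate $\mu(\Omega_{\rm GARP})$ within a factor $\exp(T^{1-\varepsilon})$.*

For any fixed $0<\varepsilon<1$, both theorems hold on each of the following classes of designs:

- **(I)** designs with at most $T^\varepsilon$ distinct budgets and prices of $O(\log T)$ digits;
- **(II)** designs whose budgets are pairwise distinct, as in Demuynck (2020).

In both classes, all prices can be taken in $[1-\varepsilon,1+\varepsilon]$.

The proofs start from a decomposition of $\Omega_{\rm GARP}$ into product sets. A *tournament* $\tau$ on the distinct budgets selects one of the arcs $i\to j$ and $j\to i$ for every pair. If it selects $i\to j$, we say that $i$ *beats* $j$. The *cell* of $i$ is
$$C_i(\tau)=\{q\ge0:\ p_i\cdot q=1,\ \ p_j\cdot q>1\text{ for all } j \text{ beaten by } i\}.$$
The *box* $B_\tau$ is the set of datasets in which every choice lies in the cell of its budget. Thus
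$$\mu(B_\tau)=\prod_i \Pr(C_i(\tau))^{m_i},$$
where $\Pr$ refers to a single uniform choice on the budget concerned.

**Lemma 1.** *Up to a null set, $\Omega_{\rm GARP}$ is the union of the boxes of the transitive tournaments.*

**Illustration** Take the prices $p_1=(1,1.5)$ and $p_2=(1.5,1)$ of Demuynck's example, observed $m_1$ and $m_2$ times. The budget that beats the other keeps 60% of its line, so
$$\mu(\Omega_{\rm GARP})=0.6^{m_1}+0.6^{m_2}-0.6^{m_1+m_2}.$$
If $m_2$ is much larger than $m_1$, almost all consistent datasets rank the first budget above the second. A frequently observed budget thus acts as a wall for the choices on a rarely observed one.

**Outline of the proof** We use frequently observed *heavy* budgets as walls that confine the choices on each of several *light* budgets to a small diamond. The diamonds sit at the vertices of a grid graph. Of two neighbouring diamonds, one must give up a tip, and this orients the edge between them.

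The tip has the same size on both sides, so the total size of the light cells does not depend on the orientation. The measure of a box is a Cobb–Douglas function of these sizes. By setting the multiplicities $m_i$, we can therefore prescribe how much each diamond gives up in the largest boxes. We choose prescriptions that can all be met only by solving a satisfiability problem. If the problem has a solution, one can be read off almost every consistent dataset.

## 4 Other revealed preference tests

**WARP** Let $\Omega_{\rm WARP}$ contain the datasets without a pair $t\,R\,v\,P\,t$. For distinct budgets this agrees with the usual Weak Axiom of Revealed Preference up to a null set.

**Theorem 3.** *Fix $k\ge2$ and $0<\varepsilon<1$. Theorems 1 and 2 also hold for WARP. Moreover, it is NP-hard to distinguish between*
$$\mu(\Omega_{\rm GARP}\mid\Omega_{\rm WARP})\le \exp(-T^{1-\varepsilon})
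\quad\text{and}\quad
\mu(\Omega_{\rm GARP}\mid\Omega_{\rm WARP})\ge 1-\exp(-T^{1-\varepsilon}).$$

In particular, it is NP-hard to estimate this conditional probability to within $0.49$.

**Efficiency levels** For $0<e\le1$, the tests $e$-GARP and $e$-WARP define $R$ and $P$ by comparing $p_t\cdot q_v$ with $e$ in place of 1 (Varian, 1990).

**Theorem 4.** *Fix $k\ge3$ and a rational $e\in(0,1)$. Theorems 1, 2 and 3 hold with $e$-GARP and $e$-WARP in place of GARP and WARP.*

Theorems 3 and 4 again hold on each of the classes (I) and (II).

Theorem 4 needs different budgets, because nearly equal prices reveal nothing when $e<1$. Its construction rests on the following observation. On either of two budgets $p$ and $p'$, a bundle costs at most $e$ at the other's prices exactly when $(p+p')\cdot q\le 1+e$. A single half-space therefore describes what each of them stands to lose.

## 5 Two goods

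With two goods, cells are intervals and the measure of the largest box can be found by linear programming.

**Theorem 5.** *Let $k=1$ and let $\beta^*$ be the largest measure of a box. Then $\log\beta^*$ can be computed to within any $\delta>0$ in time polynomial in the size of the input and $\log(1/\delta)$. Moreover,*
$$\beta^*\le\mu(\Omega_{\rm GARP})\le \beta^*\exp(N)\Big(1+\frac{T\log N}{N}\Big)^{N}.$$

For distinct budgets, this gives the logarithm of the area to within $O(T\log\log T)$. On class (I) the error is $O(T^\varepsilon\log T)$. For $\varepsilon<1/2$, the problem of Theorem 2 on that class is therefore solvable in polynomial time with two goods, and NP-hard with three or more.

Two cases are not settled here. One is three goods with a fixed $e<1$. The other is polynomial time sampling with two goods. For GARP, the two-good question is related to counting the down-sets of a partial order; see Liu and Yin (2026) for recent progress on that problem.

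## A Proof of Lemma 1

We prove the lemma for any $e\in(0,1]$, together with its analogue for WARP. Write $\Omega_G$ and $\Omega_W$ for the datasets that satisfy $e$-GARP and $e$-WARP. In the definition of a cell, replace $p_j\cdot q>1$ by $p_j\cdot q>e$.

Assume that $p_i\ne e\,p_j$ for different budgets $i$ and $j$. This is automatic for $e=1$, and it holds for the budgets of Appendix C. Ties between different budgets then have probability zero. We ignore null sets from now on.

Define a directed graph $G(\mathbf s)$ on the distinct budgets. It has an arc $i\to j$, for $i\neq j$, if some choice $q$ on budget $j$ has $p_i\cdot q\le e$. Every observation on $i$ is then strictly revealed preferred to that choice.

Given a cycle of $G(\mathbf s)$, pick one such choice for each arc. These choices form a violating cycle of the same length. Conversely, a violating cycle has a strict step, which must join different budgets. It therefore projects to a nontrivial closed walk in $G(\mathbf s)$.

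Hence $\mathbf s\in\Omega_G$ if and only if $G(\mathbf s)$ is acyclic, and $\mathbf s\in\Omega_W$ if and only if $G(\mathbf s)$ has no cycle of length two. Since $B_\tau=\{\mathbf s:G(\mathbf s)\subseteq\tau\}$, we obtain
$$\Omega_G=\bigcup_{\tau\text{ transitive}}B_\tau,\qquad \Omega_W=\bigcup_{\tau}B_\tau. \tag{1}$$
$\square$

## B From formulas to orientations

We reduce from *planar rectilinear 3-SAT*, which is NP-complete (Lichtenstein, 1982; Knuth and Raghunathan, 1992). An instance is a 3-CNF formula with a drawing that has no crossings. The variables are disjoint segments of a horizontal line. Each clause is a horizontal bar above or below that line, joined to its variables by three vertical legs. A literal may be repeated within a clause. We also allow some variables to be *frozen* at given values.

A *grid graph* is the subgraph of the square lattice induced by a subset of $\{1,\ldots,n-1\}^2$. It is *ruled* if every vertex is given one of the types below, where h and v stand for horizontal and vertical edges. An orientation of the edges is *valid* if it obeys the rule at every vertex.

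| Type | Incident edges | Permitted outgoing edges |
|---|---|---|
| plain | hh, vv, hv or hhv | exactly one |
| switch | hhv | v alone, or the two h without v |
| valve | vv | at least one |
| hook | hv | v, with or without h |
| free leaf | h or v | unrestricted |
| frozen leaf | h or v | as prescribed |

**Lemma 2.** *Let $F$ be a formula as above and let $x$ be one of its variables. In polynomial time one can construct ruled grid graphs $\Gamma$ and $\Gamma_x$ with the following properties.*

1. *Each of them has a valid orientation if and only if $F$ is satisfiable. Every valid orientation encodes a satisfying assignment.*
2. *Every valid orientation of $\Gamma$ is acyclic.*
3. *A valid orientation of $\Gamma_x$ has a directed cycle if and only if its assignment makes $x$ true.*

*Proof.* Draw $F$ on a grid of polynomial size. Let all legs meet the variable line at different points, which we call *ports*. Stretch the drawing so that neither it nor the additions below create unintended adjacencies.

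Make every port a switch, put one valve in the interior of every leg, and make the ends of every variable path free leaves. Between consecutive ports of a variable, insert *dummy* switches, each with a free leaf attached vertically. Insert one if the two literals have the same sign, and two otherwise. All other vertices are plain.

A plain vertex of degree two passes the direction of a path on, while a switch reverses it. A variable path therefore has exactly two possible states. Call a switch *open* if its vertical edge points into it. Of two consecutive switches, exactly one is open. Hence in one state the open ports are exactly those of the positive literals, and we read this state as true. In the other state they are exactly those of the negative literals. To freeze a variable, freeze the leaf at the left end of its path.

The vertex of degree three in a clause has exactly one outgoing edge. The arrows continue along that arm to its valve. The other edge of the valve must then be outgoing, so the arrows continue into the port. That port is open, and the clause is satisfied.

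Conversely, take a satisfying assignment. Orient the variable paths and dummy leaves accordingly, and orient each stretch between a port and its valve as the port requires. In each clause, direct one arm with a true literal from the vertex of degree three to its valve. Direct the other two arms from their valves to that vertex. Every rule is then obeyed.

A directed cycle cannot pass through a dummy switch, because its horizontal edges are both incoming or both outgoing and its third neighbour is a leaf. Deleting the dummy switches leaves a forest. This proves the claims for $\Gamma$.

For $\Gamma_x$, let $a$ be the right end of the path of $x$. Add the vertices $b=a+(1,0)$, $c=a+(1,1)$ and $d=a+(0,1)$. Make $c$ a hook and make $a,b,d$ plain. The rules force $c\to b\to a$. If the last edge of the path points into $a$, they force $a\to d\to c$, which closes a cycle. Otherwise they force $c\to d\to a$, and there is no cycle. Both outcomes are valid. After inserting one more dummy switch before $a$ if necessary, the first outcome occurs exactly when $x$ is true. $\square$

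The rules can be expressed by numbers. Give horizontal edges the weight 1 and vertical edges a weight $\rho\in[6/5,9/5]$. Call the total weight of the edges leaving a vertex its *nominal load*. The permitted loads are:

- those of $1$ and $\rho$ that are attainable, for a plain vertex;
- $\rho$ and $2$, for a switch;
- $\rho$ and $2\rho$, for a valve;
- $\rho$ and $1+\rho$, for a hook;
- one or both of its two possible loads, for a leaf.

Comparing these with the other attainable loads gives the following property.

> **(L)** Every vertex $z$ has numbers $a_z\le b_z$ such that its rule is obeyed exactly when its nominal load is $a_z$ or $b_z$. Every other attainable nominal load is at distance at least $1/5$ from $[a_z,b_z]$. All nominal loads are at most $19/5$.

## C From orientations to budgets

In Appendices C and D, either $e=1$ and $k\ge2$, or $e<1$ is rational and $k\ge3$. Implicit constants depend only on $k$ and $e$. We take $n$ sufficiently large, which can be arranged by enlarging the grid. Put $\kappa=n^{-20}$.

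**Lemma 3.** *Given a ruled grid graph, one can construct in polynomial time one light budget for every vertex $z$ and at most $4n^2$ heavy budgets, all with prices of $O(\log n)$ digits. One can also compute rational numbers*
$$u\in[\kappa,1/20],\qquad \rho\in[6/5,9/5],\qquad \Pi\ge1/2,\qquad c_z>0,\qquad 1\le V_z=O(1),$$
*and edge weights $\omega_f$. These weights equal $u(1+O(n^{-3}))$ on horizontal edges and $\rho u(1+O(n^{-3}))$ on vertical edges.*

*For an orientation $\mathcal O$, let $\lambda_z(\mathcal O)$ be the total weight of the edges leaving $z$. Every $\mathcal O$ extends to a tournament $\tau(\mathcal O)$, transitive if $\mathcal O$ is acyclic, such that the following hold.*

*(a) The heavy cells of $\tau(\mathcal O)$ do not depend on $\mathcal O$, and the product of their probabilities is $\Pi$. The cell of $z$ has probability*
$$c_z\big(V_z-\lambda_z(\mathcal O)\big)\big(1+O(u^2n^{-3})\big)\ \ge\ \kappa .$$

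*(b) If $z\to z'$ in $\mathcal O$, the part of the cell of $z'$ on which $p_z\cdot q\le e$ has probability at least $\kappa$.*

*(c) For any tournament $\tau$, either $B_\tau\subseteq B_{\tau(\mathcal O)}$ for some $\mathcal O$, or the product of the probabilities of its heavy cells is at most $(1-\kappa)\Pi$.*

*If $e=1$, all prices are $1+O(n^{-8})$.*

Both cases use the same affine functions on $\mathbb R^2$. For a lattice square $Q=[a,a+1]\times[b,b+1]$ and a lattice point $z$, define
$$f_Q(y)=7\big[(2a+1)y_1-a(a+1)\big]+6\big[(2b+1)y_2-b(b+1)\big],$$
$$g_z(y)=7(2z_1y_1-z_1^2)+6(2z_2y_2-z_2^2).$$
Put $\|y\|=7|y_1|+6|y_2|$. The $f_Q$ are the pieces of the convex, piecewise linear interpolation of $7y_1^2+6y_2^2$. They have two properties.

> **(F1)** In the interior of $Q$, the function $f_Q$ exceeds every other $f_{Q'}$.
>
> **(F2)** The maximum of $f_Q(y)$ over the four squares with corner $z$ equals $g_z(y)+\|y-z\|$ for all $y$. If $\|y-z\|\le6$, this is also the maximum over all squares.

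The first part of (F2) is a direct expansion. The second follows from (F1), because such a $y$ lies in one of the four squares.

All probabilities and volumes below are integrals of polynomials of fixed degree over rational polytopes of dimension at most three. They can be computed exactly in polynomial time by triangulation.

### Proof of Lemma 3 for $e=1$

**Budgets** Give goods $3,\ldots,k$, if there are any, the same price as good 0, and let $q_0$ denote the total quantity of this group. On any budget, $(q_1,q_2)$ then has density proportional to $q_0^{k-2}$. Use the affine coordinates
$$y=n^{10}q_1\,(n,1)+(n^5q_2-n^2,\ 0).$$
To an affine function $\ell$, associate the budget
$$q_0+q_1+q_2\le 1+n^{-20}\ell(y).$$
The heavy budgets use $\ell_Q=f_Q$ for the squares $Q\subseteq[0,n]^2$. The light budgets use $\ell_z=g_z+5$.

As functions of $q$, these $\ell$ have coefficients $O(n^{12})$, so the normalized prices are $1+O(n^{-8})$. A choice $y$ on budget $i$ lies outside budget $j$ exactly when $\ell_i(y)>\ell_j(y)$.

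For $y\in[0,n]^2$ we have $0\le q_1,q_2\le 2n^{-3}$. This square is therefore available on every budget. On it, the density of $y$ is of order $n^{-15}$ and is constant up to a factor $1+O(n^{-3})$.

**Heavy cells** For $Q\ne Q'$, the slope of $f_Q-f_{Q'}$ in the direction $(n,1)$ is
$$A=14n(a-a')+12(b-b').$$
This is a nonzero integer, because $|b-b'|<n$. In the *natural order*, $Q$ beats $Q'$ when $A>0$.

On every budget, $f_Q-f_{Q'}=An^{10}q_1+O(n^6)$. All these differences therefore have the sign of their $A$ unless $q_1=O(n^{-4})$, an event of probability $O(n^{-4})$.

Let $\tau(\mathcal O)$ use the natural order on the heavy budgets, and let every light budget beat every heavy one. On the light budgets let it extend $\mathcal O$, transitively if possible. Each of the $n^2$ heavy cells has probability $1-O(n^{-4})$, so $\Pi\ge1/2$.

**Light cells** By (F2), if $z$ beats the four heavy budgets around it, its cell lies in the diamond
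$$D_z=\{y:\|y-z\|<5\}.$$
On $D_z$, the function $\ell_z$ exceeds every $f_Q$. So the other heavy budgets remove nothing more.

Suppose $\ell_{z'}(y)\ge\ell_z(y)$ at some $y\in D_z$. Then $\ell_{z'}(y)$ also exceeds every $f_Q(y)$, so $y\in D_{z'}$. Non-adjacent vertices have $\|z-z'\|\ge12$, and their diamonds are disjoint. Hence beating a non-adjacent light budget removes nothing.

Beating the neighbour $z+(1,0)$ removes the tip $y_1-z_1\ge1/2$. This is a fraction $\frac12(1-\frac7{10})^2=\frac9{200}$ of the diamond, and the same holds on the left. Beating a vertical neighbour removes a fraction $\frac12(1-\frac6{10})^2=\frac{16}{200}$. The four tips are disjoint, since $7/2+6/2>5$.

This proves (a) with
$$u=9/200,\qquad \rho=16/9,\qquad V_z=1,\qquad c_z=\Pr(D_z),$$
and with edge weights exactly $u$ and $\rho u$. If $z\to z'$, the cell of $z'$ keeps its tip in the direction of $z$. On that tip $\ell_z\ge\ell_{z'}$, which proves (b).

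**Other tournaments** There are three cases.

If $\tau$ departs from the natural order on some heavy pair, one heavy cell has probability $O(n^{-4})$.

Next, suppose that $\tau$ uses the natural order, but some $Q$ beats a light budget $z$ at one of its corners. The cell of $Q$ then loses $Q\cap D_z$. By (F1), this quarter diamond belonged to the cell of $Q$ under $\tau(\mathcal O)$, and its probability is at least $\kappa$. No heavy cell is larger than under $\tau(\mathcal O)$. In both of these cases, the heavy product is at most $(1-\kappa)\Pi$.

In the remaining case, let $\mathcal O$ be the restriction of $\tau$ to the edges of the grid graph. Every cell of $\tau$ is then contained in the corresponding cell of $\tau(\mathcal O)$. This proves (c). $\square$

### Proof of Lemma 3 for $e<1$

**Budgets** Give goods $4,\ldots,k$, if there are any, the same price as good 2, and let $q_2$ denote the total quantity of this group. Put $\xi=q_0+q_1+q_2+q_3$ and $\beta=e^2/4$. Define
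$$\pi_z=\begin{cases}(1-\beta,\ \beta,\ \tfrac12,\ \tfrac12)&\text{if } z_1+z_2\text{ is even},\\[2pt] (\beta,\ 1-\beta,\ \tfrac12,\ \tfrac12)&\text{if } z_1+z_2\text{ is odd}.\end{cases}$$
Call the good with price $\beta$ the *cheap good* of $z$.

Because $\beta(1+e)<e$, the equations
$$\pi_z\cdot q=1,\qquad \xi=1+e,\qquad q_2=q_3=\sigma\xi$$
have a solution with $q_0,q_1>0$ when $\sigma=0$. Fix a rational $\sigma>0$ so small that this remains true. Introduce the coordinates
$$y=n^4\Big(\frac{q_2}{\xi}-\sigma,\ \frac{q_3}{\xi}-\sigma\Big),\qquad \eta=n^{10}\Big(1-\frac{1+e}{\xi}\Big).$$

If $\ell$ is affine, then $\xi\,\ell(y)$ is linear in $q$. We can therefore define the light and heavy prices by
$$p_z\cdot q=\pi_z\cdot q-n^{-10}\xi\,\ell_z(y),\qquad\text{where } \ell_z=g_z-7z_1^2-6z_2^2+6,$$
$$p_Q\cdot q=\frac{e}{1+e}\,\xi\,\big(1-n^{-10}f_Q(y)\big),\qquad\text{for } Q\subseteq[0,2n]^2 .$$

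The terms containing $n^{-10}$ change the prices by $O(n^{-5})$. Hence no revealed preference at level $e$ can occur between two heavy budgets, or between two light budgets of the same parity.

Now let $q$ lie on budget $z$, and let $z'$ have the opposite parity. Since $(\pi_z+\pi_{z'})\cdot q=\xi$, we have
$$p_Q\cdot q\le e\iff\eta\le f_Q(y), \tag{2}$$
$$p_{z'}\cdot q\le e\iff (p_z+p_{z'})\cdot q\le1+e\iff\eta\le\ell_z(y)+\ell_{z'}(y). \tag{3}$$

**Heavy cells** Let $\tau(\mathcal O)$ extend $\mathcal O$, transitively if possible, with every light budget beating every heavy one. The heavy cells are then whole budgets, so $\Pi=1$.

Suppose that a heavy budget spends everything on the cheap good of $z$. At the prices $p_z$, this bundle costs $e(1+e)/4+o(1)$, and $e(1+e)/4<e/2$. A heavy budget that beats a light one therefore loses a part of its cell whose probability is bounded below by a positive constant.

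**Light cells** On every light budget, $(\xi,q_2,q_3)$ are affine coordinates. In these coordinates the distribution of a choice is proportional to the same measure,
$$d\,\mathrm{vol}=q_2^{k-3}\,d\xi\,dq_2\,dq_3 .$$
The factor of proportionality $c_z$ lies between two positive constants.

By (2), beating all heavy budgets confines $z$ to the set where $\eta>\max_Qf_Q(y)$. Let $V_z$ be the volume of this set. If $z$ spends everything on its cheap good, then $p_Q\cdot q=4/(e(1+e))+o(1)$, and $4/(e(1+e))>2$. The set therefore contains a neighbourhood of fixed size of that bundle, and $V_z$ lies between two positive constants. We rescale vol by a constant so that $V_z\ge1$.

For $z$ and $z'$ of opposite parity, expanding the definitions gives
$$\ell_z+\ell_{z'}=g_{z+z'}+h,\qquad\text{where } h=12-7(z_1-z_1')^2-6(z_2-z_2')^2 .$$
If they are not adjacent, then $h<0$. By (3) and (F2), beating $z'$ then removes nothing more from the cell of $z$.

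If they are joined by an edge $f$, then $h=5$ for a horizontal edge and $h=6$ for a vertical one. Beating $z'$ now removes the pyramid
$$K_f=\big\{(y,\eta):\ \|y-z-z'\|<\eta-g_{z+z'}(y)\le h\big\}.$$
On $K_f$ we have $\xi=1+e+O(n^{-8})$ and $q_2,q_3=\sigma(1+e)+O(n^{-3})$. By the choice of $\sigma$, the whole pyramid is available on both budgets. Whichever endpoint beats the other therefore loses exactly the same volume, $\omega_f=\mathrm{vol}(K_f)$.

The pyramids of the edges at $z$ lie over open $\|\cdot\|$-balls. These have radius 5 and centres $2z\pm(1,0)$, or radius 6 and centres $2z\pm(0,1)$. The distances between the centres are 14 for the first pair, 12 for the second and 13 for a mixed pair. So the pyramids are disjoint, and the cell of $z$ has probability exactly $c_z(V_z-\lambda_z(\mathcal O))$.

In the coordinates $(y,\eta)$, the pyramid $K_f$ has Lebesgue measure $h^3/63$. The density of vol in these coordinates is a constant multiple of $n^{-18}\xi^4q_2^{k-3}$. Over all pyramids, this is constant up to a factor $1+O(n^{-3})$. The weights therefore have the required form, with $u$ of order $n^{-18}$ and $\rho=(6/5)^3$. This proves (a).

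If $f$ is oriented $z\to z'$, the cell of $z'$ contains $K_f$, which gives (b).

Finally, suppose that every light budget beats every heavy one in a tournament $\tau$. Then $\tau$ has the same cells as $\tau(\mathcal O)$, where $\mathcal O$ is its restriction to the grid edges. In any other tournament, some heavy cell loses a probability bounded below by a positive constant. This proves (c). $\square$

## D Proof of Theorems 1–4

We now choose how often each budget is observed. Say that a dataset *displays* an orientation $\mathcal O$ if the arcs of $G(\mathbf s)$ along the edges of the grid graph are exactly those of $\mathcal O$. This can be read off the relation $R$.

**Lemma 4.** *Fix $0<\varepsilon<1$. Given a ruled grid graph, one can compute in polynomial time a design of class (I) and a number $Z$ such that the following hold, with $g=T^{1-\varepsilon}$.*

1. *If there is no valid orientation, then $\mu(\Omega_W)\le\exp(Z-3g)$.*
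2. *For every valid orientation $\mathcal O$, there is a set $E_{\mathcal O}\subseteq\Omega_W$ of datasets that display $\mathcal O$, with $\mu(E_{\mathcal O})\ge\exp(Z+3g)$. This set is contained in $\Omega_G$ if $\mathcal O$ is acyclic, and is disjoint from $\Omega_G$ otherwise.*
3. *If there is a valid orientation, then $\mu\big(\bigcup_{\mathcal O\text{ valid}}E_{\mathcal O}\mid\Omega_W\big)\ge1-\exp(-3g)$.*

*Proof.* Take the budgets of Lemma 3 and the numbers $a_z,b_z$ of (L). For $0\le t\le4u$, define
$$\psi_z(t)=w_z\log(V_z-t)+t .$$
If $a_z<b_z$, choose $w_z$ so that $\psi_z(ua_z)=\psi_z(ub_z)$. If $a_z=b_z$, choose it so that $\psi_z'(ua_z)=0$.

By the mean value theorem, $w_z\in[V_z-ub_z,\,V_z-ua_z]$. Hence $4/5\le w_z=O(1)$, and $-\psi_z''$ lies between two positive constants. The remainder formula for linear interpolation, or Taylor's formula when $a_z=b_z$, gives
$$\psi_z(ua_z)-\psi_z(t)=\tfrac12|\psi_z''(t^*)|\,(t-ua_z)(t-ub_z)$$
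for some $t^*\in[0,4u]$.

Call the value of this expression at $t=\lambda_z(\mathcal O)$ the *penalty* of $z$. The load $\lambda_z(\mathcal O)$ equals $u$ times the nominal load, up to an error $O(un^{-3})$. By (L), the penalty is $O(u^2n^{-3})$ in absolute value if $z$ obeys its rule. Otherwise it is at least a positive constant times $u^2$.

Fix an integer $j\ge50$ with $(j+26)(1-\varepsilon)\le j-41$ and $j\varepsilon\ge3$. Put
$$M=n^j,\qquad H=n^{23}M,\qquad D=Mu^2\ge n^{j-40}.$$
Observe every heavy budget $H$ times. Observe the light budget $z$ a number of times $m_z$ that is within 1 of $Mw_z$. The total number of light observations is $L=O(n^2M)$, and $M\le T\le n^{26}M$. It follows that $g\le D/n$ and $N\le5n^2\le T^\varepsilon$.

Every edge leaves exactly one vertex, so $\sum_z\lambda_z(\mathcal O)=\sum_f\omega_f$ for every orientation. Lemma 3(a) therefore gives
$$\log\mu(B_{\tau(\mathcal O)})=Z_0-M\sum_z\big[\psi_z(ua_z)-\psi_z(\lambda_z(\mathcal O))\big]+O(D/n),$$
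where
$$Z_0=H\log\Pi+\sum_zm_z\log c_z+M\sum_z\psi_z(ua_z)-M\sum_f\omega_f .$$
The error term collects $O(n^2)$ from rounding the $m_z$ and $O(Lu^2n^{-3})$ from Lemma 3(a).

By the bounds on the penalties, there is a constant $\gamma>0$ such that
$$\begin{aligned}\log\mu(B_{\tau(\mathcal O)})&=Z_0+O(D/n)&&\text{if }\mathcal O\text{ is valid},\\ \log\mu(B_{\tau(\mathcal O)})&\le Z_0-4\gamma D&&\text{otherwise}.\end{aligned} \tag{4}$$

Next, take a tournament $\tau$ of the second kind in Lemma 3(c). For any $\mathcal O$, we have $\mu(B_{\tau(\mathcal O)})\ge\Pi^H\kappa^L$. Hence
$$\mu(B_\tau)\le\Pi^H\exp(-\kappa H)\le\mu(B_{\tau(\mathcal O)})\,\kappa^{-L}\exp(-n^3M)\le\exp(Z_0-4\gamma D).$$
The last step uses (4), together with $L\log(1/\kappa)=O(n^2M\log n)$ and $D\le M$.

There are $\exp(O(n^4))$ tournaments, and $D\ge n^{10}$. So (1) gives
$$\mu\Big(\Omega_W\setminus\bigcup_{\mathcal O\text{ valid}}B_{\tau(\mathcal O)}\Big)\le\exp(Z_0-3\gamma D). \tag{5}$$

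For a valid $\mathcal O$, let $E_{\mathcal O}$ consist of the datasets in $B_{\tau(\mathcal O)}$ that display $\mathcal O$. Within the box the choices are independent, and no arc opposite to $\mathcal O$ can occur. By Lemma 3(b), a given arc $z\to z'$ of $\mathcal O$ is missing with probability at most $(1-\kappa)^{m_{z'}}$. Thus $E_{\mathcal O}$ omits at most a fraction
$$2n^2\exp(-\kappa M/2)\le\exp(-4g)$$
of its box.

If $\mathcal O$ is acyclic, then $\tau(\mathcal O)$ is transitive and $E_{\mathcal O}\subseteq\Omega_G$. Otherwise $G(\mathbf s)$ has a cycle throughout $E_{\mathcal O}$. Compute $Z$ within 1 of $Z_0-\gamma D$. The three claims now follow from (4), (5) and $g\le D/n$. $\square$

**Sampling** Apply Lemma 4 to the graph $\Gamma$ of a formula $F$, and suppose that $F$ is satisfiable. All valid orientations are acyclic, so
$$\bigcup_{\mathcal O\text{ valid}} E_{\mathcal O}\subseteq\Omega_G\subseteq\Omega_W .$$
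A uniform draw from either $\Omega_G$ or $\Omega_W$ therefore displays a valid orientation with probability at least $1-\exp(-3g)$. The output of a sampler as in Theorem 1 does so with probability at least $T^{-c}/2$.

Run the sampler $\lceil 4T^c\rceil$ times, and accept if some output displays a valid orientation. This procedure accepts satisfiable formulas with probability above $1/2$ and never accepts an unsatisfiable one. Hence NP = RP.

**Area** For the same design, both $\mu(\Omega_G)$ and $\mu(\Omega_W)$ are at least $\exp(Z+3g)$ if $F$ is satisfiable. Both are at most $\exp(Z-3g)$ if it is not. An approximation of either within a factor $\exp(g)$ decides which case holds.

**Nested tests** Suppose that a subroutine answers "low" whenever $\mu(\Omega_G\mid\Omega_W)\le\exp(-g)$, and "high" whenever this probability is at least $1-\exp(-g)$. In other cases it may give either answer.

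Go through the variables of $F$ in turn. For the current variable $x$, build $\Gamma_x$ with the earlier variables frozen, and call the subroutine on the design of Lemma 4. Freeze $x$ at true if the answer is "low", and at false otherwise.

This step preserves satisfiability. If all remaining satisfying assignments make $x$ true, then all valid orientations have a cycle, and Lemma 4 forces the answer "low". If they all make $x$ false, it forces the answer "high". If both values occur, either answer is safe. So the final assignment satisfies $F$ if and only if $F$ is satisfiable.

**Distinct budgets** The arguments above prove Theorems 1–4 on class (I). For class (II), multiply the price vector of observation $t$ by $1+t\,2^{-T^2}$. The budgets are now pairwise distinct. Holding the shares fixed, each $p_t\cdot q_v$ changes by $O(T2^{-T^2})$.

For observations on different original budgets, the original $p_t\cdot q_v-e$ is a nonzero linear form in the shares of $v$, with coefficients of $O(\log T)$ digits. Hence the probability that any relation between different original budgets changes is at most $T^{O(1)}2^{-T^2}$.

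Copies of one original budget are now nested, so they form no cycle among themselves. Outside the exceptional event, the proof of Lemma 1 therefore shows that both tests are still decided by the same graph $G(\mathbf s)$.

Lemma 3(a), applied to any acyclic orientation, gives $\mu(\Omega_G)\ge\kappa^T$. So the exceptional event has measure less than $\exp(-3g)\mu(\Omega_G)$. The estimates used in the three arguments remain true with $2g$ in place of $3g$, which suffices. $\square$

## E Proof of Theorem 5

Number the budgets from the steepest to the flattest. Describe a choice on budget $i$ by its horizontal coordinate, which is uniform on an interval $[0,X_i]$. If budgets $i<j$ cross in the interior of the quadrant, let $c_{ij}$ be the horizontal coordinate of the crossing.

Only crossing pairs can form a cycle of length two. They do so when some choice on $i$ lies to the right of $c_{ij}$ and some choice on $j$ lies to the left of it. With two goods, a dataset with a strict revealed preference cycle also has a cycle of length two (Rose, 1958; Boodaghians and Vetta, 2015, Lemma 3.1).

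Call intervals $[l_i,r_i]\subseteq[0,X_i]$ *compatible* if
$$r_i>c_{ij}\ \Longrightarrow\ l_j\ge c_{ij}\qquad\text{for all crossing pairs } i<j.$$
Up to a null set, a dataset satisfies GARP exactly when the ranges of its choices on the various budgets are compatible. The cells of any box of positive measure form a compatible system, and the product set of any compatible system lies in a box. Therefore
$$\beta^*=\max_{\text{compatible}}\ \prod_i\Big(\frac{r_i-l_i}{X_i}\Big)^{m_i}\le\mu(\Omega_{\rm GARP}).$$

**Computing $\beta^*$** Call $0$, $X_i$ and the crossing coordinates on budget $i$ its *breakpoints*. Moving each endpoint outward to the nearest breakpoint preserves compatibility. So only $O(N^2)$ intervals of positive length per budget need to be considered.

Let $\theta_i$ range over the probability distributions on these intervals, and consider the linear program
$$\max\ \sum_im_i\,\mathbb E_{\theta_i}\log\frac{r-l}{X_i}\qquad\text{subject to}\qquad\theta_i(r>c_{ij})\le\theta_j(l\ge c_{ij})\ \text{ for all crossing pairs } i<j.$$
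Point masses show that its value is at least $\log\beta^*$.

At an optimum, no $\theta_i$ gives positive mass to two intervals $[l,r]$ and $[l',r']$ with $l<l'<r'<r$. Otherwise we could move equal masses from them to $[l,r']$ and $[l',r]$. This preserves the distribution of each endpoint, and it raises the objective because
$$(r'-l)(r-l')-(r-l)(r'-l')=(l'-l)(r-r')>0 .$$
The support of each $\theta_i$ can thus be ordered so that both endpoints are nondecreasing.

Select the interval at the same uniformly drawn quantile on every budget; compare the treatment of two-good stochastic demand in Hoderlein and Stoye (2015). By the constraints, the selected intervals are almost surely compatible. Their expected objective is the value of the program, which therefore equals $\log\beta^*$.

Rounding each logarithm to within $\delta/T$ changes this value by at most $\delta$. The rounded program is rational and has polynomial size, so it can be solved in polynomial time.

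**A lower bound on $\beta^*$** Take any collection of budgets, and let $\alpha_i$ be the fraction of line $i$ that lies outside the other budgets in the collection. The cones from the origin over these pieces partition the union of the budget triangles. The area of the union is therefore $\sum_i\alpha_iA_i$, where $A_i$ is the area of triangle $i$.

This area is at least $\max_iA_i$, so some $\alpha_i$ is at least $1/N$. Rank that budget first, remove it, and repeat. Every cell of the resulting tournament has probability at least $1/N$. Hence $\beta^*\ge N^{-T}$.

**The upper bound on the area** We use a change of variables like the transfer map of Stanley (1986). Let $r_i$ be the largest choice on budget $i$, and put
$$L_j=\max\big(\{0\}\cup\{c_{ij}:\ i<j\text{ cross and } r_i>c_{ij}\}\big).$$
Subtract $L_j$ from every choice on budget $j$. Since $L_j$ depends only on the choices on earlier budgets, this map is injective and preserves Lebesgue measure.

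In a consistent dataset, all choices on budget $j$ lie in $[L_j,r_j]$, and these intervals are compatible. The image of $\Omega_{\rm GARP}$ therefore consists of datasets whose largest choices $r_j'$ satisfy
$$\prod_jU_j\le\beta^*,\qquad\text{where } U_j=(r_j'/X_j)^{m_j}.$$

Under $\mu$, the $U_j$ are independent and uniform on $[0,1]$. For $0<\zeta\le1$, Markov's inequality gives
$$\mu(\Omega_{\rm GARP})\le(\beta^*)^{1-\zeta}\ \mathbb E\prod_jU_j^{\zeta-1}=(\beta^*)^{1-\zeta}\zeta^{-N}.$$
Take $\zeta=N/(N+T\log N)$. Since $\beta^*\ge N^{-T}$, we have $(\beta^*)^{-\zeta}\le\exp(N)$, and the stated bound follows. $\square$
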